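# The Logic of Soft Rule Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable rule learners train a continuous relaxation of a logic program and then round it to a symbolic one. We determine which tasks the relaxation can fit, for the inference operators of the Hierarchical Rule Induction model (HRI). A task can be fitted with arbitrarily small loss if and only if it is defined by a *graded program*, a logic program that admits certain cyclic proofs. For fixed rational scores and inference run to convergence, the zero-temperature limits of HRI are exactly the programs over its proto-rules with nested induction and coinduction. This gives a faithful extraction procedure, whereas argmax rounding can be wrong on every positive example. Finally, we construct a model with fixed, nearly one-hot weights that classifies every finite database with a large margin, yet is equivalent to no Datalog program of any size or arity.

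## 1 Introduction

Differentiable approaches to inductive logic programming (ILP) rest on the expectation that a soft model which solves a task has found a logic program. Glanois et al. (2021) support their model HRI with an expressivity theorem for its templates, called proto-rules. They obtain a program by sending the softmax temperature to zero, which amounts to an argmax when the number of inference steps is fixed. Recursive tasks, however, need more steps on larger instances, and the theorem on templates does not say what the trained relaxation can then express.

The relaxation can express more than its templates. Call a set of objects *closed* if each member has an $E_0$-successor and an $E_1$-successor in the set, and let $Safe$ be the largest closed set. Consider the rule

$$H(X)\leftarrow E_0(X,Y)\wedge H(Y)\wedge E_1(X,Z)\wedge H(Z). \tag{1}$$

Give this body probability $1-\varepsilon$, and give the remaining probability $\varepsilon$ to the body $\mathtt{True}$. At convergence, the least value $\mu$ on $Safe$ satisfies $\mu\ge\varepsilon+(1-\varepsilon)\mu$, so $\mu=1$. With $n$ objects, removing the other objects one at a time shows that their values are at most $n\varepsilon$. Thus $\varepsilon=n^{-2}$ and $n^3$ steps give vanishing error with almost one-hot weights. The argmax program is (1), which derives nothing.

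The small weight has turned induction into coinduction. In general, many small weights interact on different scales, and we describe everything they can do.

**Contributions** We provide: (1) a symbolic semantics for weighted rules, based on cyclic proofs (Section 4.1); (2) an exact characterization of the tasks that soft inference can fit, for any weights and any number of steps (Section 4.2); (3) the zero-temperature limit of a trained model, with the exact amount of fixed-point alternation that a given number of steps provides (Section 5.1); (4) a proof that even a uniform margin at fixed weights does not permit extraction into Datalog (Section 5.2).

## 2 Related Work

**Differentiable ILP methods** Soft forward chaining was developed by Evans and Grefenstette (2018) and Campero et al. (2018), and HRI extends the latter. Expressivity results in this line show that logic programs can be represented (Glanois et al., 2021; Mejri, 2026). We also prove the converse bound, on what the relaxation can represent.

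**Faithful rule extraction** Equivalent rules can be extracted from several multi-hop learners (Tena Cucala et al., 2022; Wang et al., 2024) and from monotonic graph neural networks (Tena Cucala et al., 2023). These models have fixed depth. Halting recurrent graph networks can express the graded $\mu$-calculus (Bollen et al., 2025). To our knowledge, no exact characterization was known for recursive soft rules.

**Games and discounting** Inference with sums, minima and maxima evaluates a simple stochastic game (Condon, 1992). Nested fixed points are known to be limits of discounted ones (de Alfaro et al., 2003), and our simulation of them uses the gadget of Chatterjee and Fijalkow (2011). Our main lemma goes in the other direction and handles arbitrary probabilities. It builds on the analysis of Markov chains by orders of magnitude (Freidlin and Wentzell, 1984), on progress measures (Jurdziński, 2000), and on the replacement of chance moves by priorities (Chatterjee et al., 2003).

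**Limits of Datalog** Bodirsky and Kára (2010) proved that a ternary version of $Safe$ is not definable in Datalog. Other homomorphism-closed examples are due to Dawar and Kreutzer (2008) and Rudolph and Thomazo (2016). For probabilistic automata, a margin forces an equivalent finite automaton (Rabin, 1963). This fails for two-way automata (Freivalds, 1981), but the counterexample $a^nb^n$ is still definable in Datalog. Our lower bound uses sunflowers and a random coloring, in the spirit of Razborov (1985).

## 3 Background

**Notations** A *database* is a finite nonempty set of objects with facts over the input predicates. The atom $\mathtt{True}$ is always a fact, and $\mathtt{False}$ never is. All other predicates, including the target, are *invented*. An *example* is a database with a ground target atom. A *query* $Q$ labels every example with $0$ or $1$. *Datalog* means function-free definite Horn programs under least-model semantics.

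### 3.1 Soft Forward Chaining

An *architecture* is a finite set of rules

$$H(\bar X)\leftarrow \beta_1\mid\dots\mid\beta_m,$$

with at least one rule for each invented predicate. Head variables are distinct. Each *body* $\beta_i$ is a nonempty conjunction of atoms, in which the other variables are existential. The parameters are one probability vector $(p_1,\dots,p_m)$ per rule.

A *valuation* $f$ maps ground invented atoms to $[0,1]$, while input atoms keep their truth values. For a ground head $A$, let $b_i(f)$ be the maximum, over groundings of $\beta_i$, of the least value of an atom in that grounding. One inference step is

$$(Tf)(A)=\max_{\text{rules for }A}\ \sum_i p_i\,b_i(f).$$

The valuations $v^t=T^t0$ increase to the least fixed point $v^\infty$.

**Definition 1.** An architecture *fits* $Q$ if, for every finite set of examples and every $\delta>0$, some parameters and some number of steps $t$ give $|v^t-Q|\le\delta$ on that set.

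Equivalently, the cross-entropy loss has infimum zero on every finite training set.

### 3.2 Proto-Rules and the HRI Model

HRI uses the patterns

$$\begin{aligned}
\mathfrak A:&\quad H(X)\leftarrow B_1(X,Y)\wedge B_2(Y,X),\\
\mathfrak B:&\quad H(X,Y)\leftarrow B_1(X,Z)\wedge B_2(Z,Y),\\
\mathfrak C:&\quad H(X,Y)\leftarrow B_1(X,Y)\wedge B_2(Y,X),
\end{aligned}$$

each with an additional disjunct $B_3$, together with a permutation rule. A predicate of lower arity ignores surplus arguments.

Each slot $B_j$ scores its candidate predicates, which include $\mathtt{True}$ and $\mathtt{False}$, by the cosine of their embeddings. It then applies a softmax at temperature $\tau$. An auxiliary predicate therefore has two rules in our sense. One ranges over pairs of candidates, whose scores add, and the other over candidates for $B_3$. The target is a mixture of auxiliary predicates and occurs in no body. We allow full recursion and several auxiliary predicates per proto-rule, an option noted by Glanois et al.

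A program or architecture is *dyadic* if its invented predicates are unary or binary and its bodies are obtained by nesting these patterns. This includes transposition, and conjunction of bodies with the same head variables. Every instance of HRI is dyadic.

### 3.3 The Horn $\mu$-Calculus

A *Horn $\mu$-program* is a Datalog program in which each invented body atom carries a positive integer *priority*. An atom holds if it has a possibly infinite proof tree such that, on every infinite branch, the least priority seen infinitely often is even. This is the function-free Horn $\mu$-calculus (Charatonik et al., 1998), that is, Datalog with nested least and greatest fixed points.

By positional determinacy (Emerson and Jutla, 1991), a proof can use a single clause instance for each ground atom. It is then a finite graph in which every cycle has an even least priority. A fixed program can be evaluated in polynomial time.

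## 4 Graded Logic Programs

### 4.1 Proposed Semantics

A *graded program* attaches weights to the bodies of an architecture:

$$H(\bar X)\leftarrow [w_1]\,\beta_1\mid\dots\mid[w_m]\,\beta_m,\qquad \min_i w_i=0.$$

The weights lie in a nontrivial divisible ordered abelian group $\Gamma$, such as $\mathbb Q$, $\mathbb R$, or $\mathbb R^d$ ordered lexicographically. Weight $w$ stands for a probability of order $\varepsilon^w$.

**Definition 2.** A *proof* on a database is a set $S$ of ground invented atoms, together with the following data for each $A\in S$:

- a rule for $A$ and a *threshold* $\ell_A>0$ in $\Gamma$;
- for each body with $w_i<\ell_A$, a grounding whose atoms are facts or members of $S$ (these bodies are *expanded*);
- one expanded body, called *principal*.

For each atom $B$ in the expanded body $i$, draw an edge $A\to B$ of *level* $\ell_A-w_i$. The edge is principal if its body is. We require:

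> Every cycle has a non-principal edge among its edges of least level.

An atom is *provable* if it belongs to a proof. The provable target atoms form the query defined by the program.

Intuitively, $\varepsilon^{-\ell_A}$ is the time scale on which $A$ is settled. Bodies too rare to matter on this scale are ignored, and the principal body supplies progress.

If every rule has one body, all edges are principal. Cycles are then forbidden, and we recover Datalog. For (1), give the original body weight $0$ and $\mathtt{True}$ weight $1$. Taking threshold $2$ with $\mathtt{True}$ principal proves every member of a closed set.

### 4.2 Expressivity

**Theorem 1.** *A query is fitted by some architecture if and only if it is defined by a graded program. It is fitted by some instance of HRI if and only if it is defined by a dyadic graded program.*

Definition 1 allows unrelated parameters for different training sets. The theorem nevertheless produces one finite set of weighted rules that is correct on all databases. The weights cannot always be taken rational:

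**Corollary 1.** *HRI fits uncountably many queries. In particular, it fits undecidable ones.*

Proofs are in Appendix A.

## 5 Rule Extraction

### 5.1 Zero Temperature

Fix real scores $s_i$ and let $p_i\propto e^{s_i/\tau}$. The *extracted program* keeps every body and gives it the weight $w_i=\max_j s_j-s_i$, called its *gap*.

**Theorem 2.** *Let $\tau\to0$ with the scores fixed.*

1. *We have $v^\infty(A)\to1$ if and only if $A$ is provable in the extracted program.*
2. *Suppose the gaps are integers and $t=\lceil e^{\gamma/\tau}\rceil$, where $c-1<\gamma<c$ for an integer $c\ge1$. Then $v^t(A)\to1$ if and only if $A$ has a proof with thresholds in $\{1,\dots,c\}$. The queries obtained in this way are exactly those of Horn $\mu$-programs with priorities in $\{2,\dots,2c+1\}$.*
3. *For HRI with rational scores, the queries $\{v^\infty\to1\}$ are exactly those of dyadic Horn $\mu$-programs. Each can be obtained with embeddings for which every slot has a unique best candidate and every target value tends to $0$ or $1$.*

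For $c=1$ and unique best bodies, part 2 gives the argmax program. Each further factor $e^{1/\tau}$ in the number of steps makes two more priorities available. The translation into a Horn $\mu$-program is explicit: a rule with $m$ bodies becomes at most $cm$ clauses, and no new predicates are needed.

For the embeddings of part 3, both the cross-entropy and the interpretability penalty $\sum\alpha(1-\alpha)$ of HRI tend to zero on every training set. The penalty therefore does not exclude these solutions.

### 5.2 Fixed Weights

Theorems 1 and 2 concern limits of models. By analogy with Rabin's theorem, one might hope that a single model which is confident on every database must be equivalent to a Datalog program. This also fails.

**Theorem 3.** *There are a dyadic architecture and a query $Q^*$ with the following properties.*

1. *For every $0<\theta<1/3$ there are parameters in $\{\theta,1-\theta,1\}$ such that, on every database, $v^\infty=1$ on the positive examples of $Q^*$ and $v^\infty\le\theta/(1-2\theta)$ on the negative ones.*
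2. *No Datalog program defines $Q^*$, even with inequalities, negated input atoms and a built-in linear order.*

This model is an instance of HRI in which unused candidates are masked. Some masking is necessary. If every recursive rule gives positive probability to a constant body, inference converges at a rate independent of the database. A margin then allows a fixed $t$. Since $v^t$ ranges over a fixed finite set, induction on $t$ defines each of its upper level sets by a nonrecursive program.

Theorem 3 is proved in Appendix B.

## 6 Conclusion

Soft forward chaining searches a larger space than the programs generated by its templates. The tasks it can fit are those of graded programs, and the zero-temperature limits of HRI at rational scores form the dyadic Horn $\mu$-calculus. Small loss and nearly one-hot weights do not certify that an ordinary logic program exists. The limit does have an exact symbolic description, which is obtained by keeping the score gaps and allowing cyclic proofs. Appendix C states the scope of these results.

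# Appendix

## A Expressivity Analysis

Fix a database, and let $N$ be the number of ground invented atoms.

**Discounting** For $\rho>0$, the map $T/(1+\rho)$ is a monotone contraction in the supremum norm. Let $v_\rho$ be its fixed point, whose values are below $1$. For a valuation $f$, an atom $A$ and a rule for $A$, put

$$\mathrm{Up}(f)=\sum_i p_i\,(b_i(f)-f(A))^+,\qquad 
\mathrm{Down}(f)=\sum_i p_i\,(f(A)-b_i(f))^++\rho f(A).$$

Their difference is $\sum_i p_ib_i(f)-(1+\rho)f(A)$. This gives two facts.

- **(F1)** At $v_\rho$, every rule has $\mathrm{Up}\le\mathrm{Down}$, and each atom has a rule with equality. We call such a rule *optimal*.
- **(F2)** If each atom has a rule with $\mathrm{Down}(f)\le\mathrm{Up}(f)$, then $f\le v_\rho$.

The next lemma shows that (F2) tolerates constant factors.

**Lemma 1.** *Let $f$ take values in $[0,1)$ and let $K\ge1$. There is a valuation $g$ with*

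$$g\ge K^{-N}f,\qquad 1-g\le K^N(1-f),$$

*such that, for every atom, every rule and every $a\ge0$,*

$$\mathrm{Down}(f)\le a\,\mathrm{Up}(f)\ \Longrightarrow\ \mathrm{Down}(g)\le (a/K)\,\mathrm{Up}(g).$$

*Proof.* Let $\varphi$ be the piecewise linear function with $\varphi(0)=0$ and $\varphi(1)=1$ whose slope is multiplied by $K$ at each positive value of $f$. There are at most $N$ breakpoints, so all slopes lie in $[K^{-N},K^N]$. Hence $g=\varphi\circ f$ satisfies both bounds.

Since $\varphi$ is increasing, $b_i(g)=\varphi(b_i(f))$. If $f(A)=0$, then $\mathrm{Down}(g)=0$. Otherwise, let $s$ be the slope just left of $f(A)$. Convexity gives $\mathrm{Down}(g)\le s\,\mathrm{Down}(f)$ and $\mathrm{Up}(g)\ge Ks\,\mathrm{Up}(f)$. ∎

**Lemma 2.** *For all $t$, all $\rho>0$ and all $K\ge1$,*

$$(1+\rho)^{-t}v^t\le v_\rho\le v^t+(1+\rho)^{-t},\qquad v_{K\rho}\ge K^{-N}v_\rho.$$

*In particular, $v_\rho$ increases to $v^\infty$ as $\rho\to0$.*

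*Proof.* Let $\lambda=1/(1+\rho)$. We have $T(af)\ge aTf$ for $a\in[0,1]$. By induction, $\lambda^tv^t\le(\lambda T)^t0\le v^t$. The middle term lies between $v_\rho-\lambda^t$ and $v_\rho$, which proves the first claim.

Replacing $\rho$ by $K\rho$ multiplies $\mathrm{Down}$ by at most $K$. The second claim follows from (F1), Lemma 1 with $f=v_\rho$, and (F2). ∎

**Orders of Magnitude** To treat arbitrary sequences of parameters, we work in a nonprincipal ultrapower of $\mathbb R$. A sequence of reals is then a single hyperreal number, and the statements above hold coordinatewise.

Two positive hyperreals have the same *order* if their ratio lies between two positive reals. The orders form a nontrivial divisible ordered abelian group $\Gamma^*$. We write it additively, with smaller numbers having larger order and $\operatorname{ord}0=\infty$. For $x,y\ge0$,

$$\operatorname{ord}(xy)=\operatorname{ord}x+\operatorname{ord}y,\qquad \operatorname{ord}(x+y)=\min(\operatorname{ord}x,\operatorname{ord}y).$$

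We write $x\approx y$ if $x-y$ is infinitesimal.

**Change of Group** On a fixed database there are finitely many proofs, apart from the choice of thresholds. Provability is therefore a first-order property of the weights. The theory of nontrivial divisible ordered abelian groups is complete and eliminates quantifiers (Marker, 2002, Section 3.1). Hence enlarging $\Gamma$ does not change provability. Moreover, on any finite set of examples, the answers of a graded program can be reproduced with rational weights, and so, by scaling, with integer weights.

**Main Lemma**

**Lemma 3.** *Let the $p_i$ be positive hyperreals, let $w_i=\operatorname{ord}p_i$, and let $\rho>0$ be infinitesimal. Then $v_\rho(A)\approx1$ if and only if $A$ has a proof over $\Gamma^*$ whose thresholds are all at most $\operatorname{ord}\rho$.*

*Proof. From values to a proof.* Write $v=v_\rho$ and $S=\{A:v(A)\approx1\}$. For $A\in S$, choose an optimal rule, so that

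$$\mathrm{Up}=\mathrm{Down}\ge\rho\, v(A)>0.$$

Put $\ell_A=\operatorname{ord}\mathrm{Up}$. Then $\ell_A\le\operatorname{ord}\rho$. Let the principal body $j$ be one that contributes the largest term of $\mathrm{Up}$. The number $b_j(v)-v(A)$ is positive and has order $\ell_A-w_j$. It is at most $1-v(A)$, hence infinitesimal, so $w_j<\ell_A$.

Every term of $\mathrm{Down}$ has order at least $\ell_A$. Thus, for every $i$,

$$\operatorname{ord}\,(v(A)-b_i(v))^+\ge\ell_A-w_i.$$

Ground each expanded body so as to attain $b_i(v)$. Its atoms have value at least $b_i(v)\approx1$, so they are facts or members of $S$.

Along an edge of level $k$, any decrease of $v$ has order at least $k$. Along a principal edge of level $k$, the value increases by at least a number of order $k$. Suppose the least level $k$ of a cycle were attained only by principal edges. Around that cycle, $v$ would gain at least a number of order $k$ and lose only numbers of larger order. This is impossible, so we have a proof.

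*From a proof to values.* Take a proof on $S$. For each level $k$ occurring in it, choose $e_k>0$ of order $k$. Let $G_k$ consist of the edges of level above $k$ and the principal edges of level $k$. By the cycle condition, no edge of level $k$ lies on a cycle of $G_k$.

Let $m_k(B)$ be the largest number of level-$k$ edges on a walk in $G_k$ from $B$. It is at most $N$, and it is $0$ for facts. Put

$$u(B)=\sum_k m_k(B)\,e_k,$$

which is infinitesimal.

An edge $A\to B$ of level $k$ belongs to $G_{k'}$ for every $k'<k$, so $m_{k'}(B)\le m_{k'}(A)$ for these $k'$. Hence $(u(B)-u(A))^+$ has order at least $k$. If the edge is principal, then also $m_k(B)\le m_k(A)-1$, and so $u(A)-u(B)\ge e_k/2$. In particular, $u>0$ on $S$.

Set $f=1-u$ on $S$ and $f=0$ on the other invented atoms. Consider the chosen rule at $A\in S$. Its principal body shows that $\operatorname{ord}\mathrm{Up}(f)\le\ell_A$. Every term of $\mathrm{Down}(f)$ has order at least $\ell_A$:

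- for an expanded body, by the preceding paragraph;
- for any other body, because $w_i\ge\ell_A$;
- for the term $\rho f(A)$, by hypothesis.

Outside $S$ we have $\mathrm{Down}(f)=0$. So there is a real $K\ge1$ such that each atom has a rule with $\mathrm{Down}(f)\le K\,\mathrm{Up}(f)$. Lemma 1 and (F2) give $1-v_\rho\le K^Nu\approx0$ on $S$. ∎

**Realization in HRI** A dyadic architecture can be placed in one recursive layer of HRI as follows.

- Give each body, and each pattern nested in it, its own auxiliary predicate.
- Implement a mixture by the slot $B_3$, with the conjunctive part set to $\mathtt{False}$.
- Join the rules for a common head by the built-in disjunction.

If unused candidates have probability zero, this leaves $v^\infty$ unchanged. Since $v^t$ is continuous in the parameters, a query that can be fitted in this way can also be fitted with strictly positive probabilities.

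If unused candidates instead have gap $c$, provability with thresholds at most $c$ is unchanged. These candidates are never expanded, and the added predicates only insert principal edges into cycles. Inserting principal edges of level $c$ preserves the cycle condition, and so does deleting principal edges.

Finally, any table of scores is a table of cosines up to a common positive factor, which the temperature absorbs. It suffices to take orthonormal predicate embeddings and to use one spare dimension to normalize the slot embeddings.

**Proof of Theorem 1**

*A fitted query is graded.* Enumerate all examples up to isomorphism. For each $n$, choose parameters and a number of steps $t_n$ with error at most $1/n$ on the first $n$ examples. If $(t_n)$ has a constant subsequence with value $t$, pass to it and replace the architecture by $t$ stacked copies. The output of this architecture does not change after $t$ steps. In either case, we may assume that $t_n\to\infty$.

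We first replace the number of steps by a discount. Fix a finite set of examples and $\delta\in(0,1)$, and let $N$ be the largest number of ground invented atoms among these examples. Choose $K\ge1$ with $(K/\delta)^N2^{-K}\le\delta$. Take parameters with $t\ge K$ and error at most $\min(\delta,2^{-K})$, and put $\rho=\delta/t$.

By Lemma 2, positive examples have $v_\rho\ge e^{-\delta}(1-\delta)\ge1-2\delta$. Negative examples have

$$v_\rho\le(K/\delta)^Nv_{K/t}\le(K/\delta)^N\big(2^{-K}+(1+K/t)^{-t}\big)\le2\delta,$$

since $(1+K/t)^t\ge2^K$.

Let the set of examples grow and let $\delta\to0$. We obtain hyperreal parameters and an infinitesimal $\rho$ such that $v_\rho\approx Q$ on every example. Discard bodies of probability zero, give the others weight $\operatorname{ord}p_i$, and add the body $[\operatorname{ord}\rho]\,\mathtt{False}$ to each rule. This body cannot be expanded, so its only effect is to bound the thresholds by $\operatorname{ord}\rho$. By Lemma 3, the resulting program defines $Q$.

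*A graded query is fitted.* Lemma 3 keeps negative examples away from $1$, but we must bring them near $0$. For each rule $r$ with head $H$ and bodies $\beta_1,\dots,\beta_m$, put $\beta_0=\mathtt{False}$ and replace $r$ by

$$H(\bar X)\leftarrow\bigwedge_{j=0}^mH_{r,j}(\bar X),\qquad H_{r,j}(\bar X)\leftarrow\beta_0\mid\dots\mid\beta_m.$$

We show that this architecture fits $Q$.

Fix a finite set of examples and $\delta\in(0,1)$. Choose integer weights that give the same answers on it. Choose a rational proof of each positive example, and let $c\ge1$ bound all their thresholds. In the original architecture, take $p_i\propto\varepsilon^{w_i}$ and $\rho=\varepsilon^c$.

Lemma 3 applies to every sequence $\varepsilon\to0$. Hence $v_\rho\to1$ on the positive examples. Also, there is $\kappa\in(0,1)$ such that $v_\rho\le1-\kappa$ on the negative examples for all small $\varepsilon$.

Let $\psi$ be piecewise linear through $(0,0)$, $(1-\kappa,\delta)$ and $(1,1)$, and choose $L$ so that its slopes lie in $[1/L,L]$. Put $K=(m+1)L^2$, with $m$ the largest number of bodies in an original rule. This constant does not depend on $\varepsilon$.

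Give $H_{r,j}$ probabilities proportional to $(\rho,p_1,\dots,p_m)$, with entry $j$ multiplied by $K$. We call this the $j$-th *tilt*. It multiplies the $j$-th terms of $\mathrm{Up}$ and $\mathrm{Down}$ by $K$, where term $0$ is $\rho f(A)$.

On the original predicates, the new value at convergence $\tilde v$ is the fixed point of a monotone contraction $\tilde T$. This map takes the maximum over rules of the minimum over tilts. We bound $\tilde v$ from both sides.

For the lower bound, apply Lemma 1 to $v_\rho$. At each atom, an optimal rule has $K\,\mathrm{Down}(g)\le\mathrm{Up}(g)$, so $\mathrm{Down}\le\mathrm{Up}$ holds after any tilt. Thus $g\le\tilde Tg$, and

$$1-\tilde v\le K^N(1-v_\rho).$$

For the upper bound, let $h=\psi\circ v_\rho$. By (F1), every rule has $\mathrm{Up}(h)\le L^2\,\mathrm{Down}(h)$. Tilting the largest term of $\mathrm{Down}(h)$ gives $\mathrm{Up}\le\mathrm{Down}$. Thus $\tilde Th\le h$, and $\tilde v\le h$.

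For small $\varepsilon$, the error of $\tilde v$ is therefore at most $\delta$ on all the chosen examples. Sufficiently many steps give error at most $2\delta$.

Both directions preserve dyadicity, so the statement for HRI follows from the realization above. ∎

**Proof of Theorem 2**

Take any sequence $\tau\to0$, let $\varepsilon=e^{-1/\tau}$, and normalize $\operatorname{ord}\varepsilon=1$. Then $\operatorname{ord}p_i$ is the gap $w_i$. The criteria below do not depend on the sequence, so they describe ordinary limits.

*Part 1.* By Lemma 2, $v^\infty(A)\approx1$ if and only if $v_\rho(A)\approx1$ for some positive infinitesimal $\rho$. By Lemma 3, this means that $A$ is provable over $\Gamma^*$, or equivalently over $\mathbb R$.

*Part 2, thresholds.* Suppose $v^t(A)\approx1$, and take $\rho=\varepsilon^c$. Since $\rho t\approx0$, Lemmas 2 and 3 give a proof with thresholds at most $c$. Round each threshold up to an integer. The expanded bodies do not change, and weak inequalities between levels are preserved. Hence so is the cycle condition.

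Conversely, take a proof with thresholds in $\{1,\dots,c\}$, and choose $\gamma'\in(c-1,\gamma)$. Lowering every threshold by $c-\gamma'<1$ gives a proof with thresholds at most $\gamma'$. For $\rho=\varepsilon^{\gamma'}$ we then have $v_\rho(A)\approx1$ and $(1+\rho)^{-t}\approx0$. By Lemma 2, $v^t(A)\approx1$.

*Part 2, from weights to priorities.* Write one clause for each rule, each threshold $\ell\le c$ and each choice of principal body. Its body is the conjunction of the expanded bodies, with existential variables renamed apart. Invented atoms of body $i$ receive priority $2(\ell-w_i)+1$ if $i$ is principal, and $2(\ell-w_i)$ otherwise. The cycle condition now says exactly that the least priority on each cycle is even.

*Part 2, from priorities to weights.* Replace each body occurrence of a predicate $P$ with priority $q$ by a new predicate $P_q$. For $1\le k\le c$, define

$$P_{2k}\leftarrow[0]\,P\mid[k-1]\,\mathtt{True},\qquad P_{2k+1}\leftarrow[0]\,P\mid[k]\,\mathtt{False}.$$

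Given a Horn $\mu$-proof, use threshold $c$ at the original predicates, and threshold $k$ at $P_{2k}$ and $P_{2k+1}$. Make $\mathtt{True}$ principal at $P_{2k}$. A cycle of least priority $2k$ then has least level $k$, attained by a non-principal edge.

Conversely, take a graded proof with thresholds in $\{1,\dots,c\}$, and a cycle in it. One of its edges of least level is non-principal. This edge leaves some $P_{2k}$ at which $\mathtt{True}$ is expanded, so its level is at least $k$. An edge leaving $P_{2k'+1}$ has level at most $k'$. Every odd priority $2k'+1$ on the cycle therefore exceeds $2k$, and the least priority is even.

*Part 3.* Rescale $\tau$ so that the gaps are integers. Every rule of an auxiliary predicate has a body containing $\mathtt{False}$. Its threshold is therefore bounded by a constant $c\ge1$ that does not depend on the database. A target atom lies on no cycle, so its threshold can be set to $1$. Part 1, rounding and the translation above give a dyadic Horn $\mu$-program.

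Conversely, take such a program with priorities in $\{1,\dots,d\}$. This time define

$$P_q\leftarrow[0]\,P\mid[q]\,\mathtt{True}\quad(q\text{ even}),\qquad P_q\leftarrow[0]\,P\mid[q]\,\mathtt{False}\quad(q\text{ odd}).$$

Realize the result in HRI, with gap $d+1$ for unused candidates. Every slot has a unique best candidate. Replacing all unused bodies by $\mathtt{False}$, or all of them by $\mathtt{True}$, bounds the values from below and from above.

Each of these two systems is a simple stochastic game. One player chooses rules and groundings, chance chooses bodies, and the other player chooses atoms. Every cycle passes through some $P_q$, so play stops almost surely. The value is therefore a max–min over positional strategies (Condon, 1992).

Fix two such strategies and follow the bodies of weight $0$. If this path reaches an input atom, the payoff tends to its truth value. Otherwise the path enters a cycle, say of least priority $q$. The exits of probability $\Theta(\varepsilon^q)$ dominate all others, so the payoff tends to $1$ if $q$ is even and to $0$ if $q$ is odd. There are finitely many pairs of strategies. By positional determinacy of parity games, both bounds tend to the answer of the Horn $\mu$-program. ∎

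**Proof of Corollary 1**

For real $\eta>0$, consider the dyadic program

$$\begin{aligned}
W(X)&\leftarrow Goal(X),\\
W(X)&\leftarrow[0]\,R_1(X,Y)\wedge W(Y)\mid[1]\,S_1(X,Y)\wedge W(Y),\\
W(X)&\leftarrow[0]\,R_2(X,Y)\wedge W(Y)\mid[\eta]\,S_2(X,Y)\wedge W(Y).
\end{aligned}$$

Take an $S_1$-path with $a\ge1$ edges that ends in $Goal$, and a disjoint $S_2$-path with $b\ge1$ edges. Join every nonfinal node of path $i$ by $R_i$ to the start of the other path.

Let $q_1\sim\varepsilon$ and $q_2\sim\varepsilon^\eta$ be the probabilities of the second bodies. The value at the start of the first path is

$$\frac{q_1^a}{q_1^a+q_2^b-q_1^aq_2^b},$$

which tends to $1$ exactly when $a<\eta b$. By Theorem 2(1), distinct values of $\eta$ define distinct queries. By Theorem 1, HRI fits all of them. ∎

## B A Margin Without a Program

**The Query** The input predicates are $Root$, $C_0$, $C_1$, $E_0$ and $E_1$. A binary string is a *name* of $x$ if it is spelled by a path of $C_0$- and $C_1$-edges from a root to $x$. Let $Same$ be the transitive closure of sharing a name. It is an equivalence relation on named objects, defined by

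$$\begin{aligned}
Same(X,Y)&\leftarrow Root(X)\wedge Root(Y),\\
Same(X,Y)&\leftarrow C_i(X',X)\wedge Same(X',Y')\wedge C_i(Y',Y)\qquad(i=0,1),\\
Same(X,Y)&\leftarrow Same(X,Z)\wedge Same(Z,Y).
\end{aligned}$$

Let $Q^*$ be the largest set $S$ of named objects in which each member is equivalent to an object that has both an $E_0$-successor and an $E_1$-successor in $S$.

**Proof of Theorem 3(1)**

Add the following rules, where parentheses give probabilities and $H$ is the target:

$$\begin{aligned}
B(X)&\leftarrow Same(X,X')\wedge E_0(X',Y)\wedge H(Y)\wedge E_1(X',Z)\wedge H(Z),\\
H(X)&\leftarrow(1-\theta)\ B(X)\mid(\theta)\ Same(X,Z)\wedge F(X,Z),\\
F(X,Z)&\leftarrow Root(Z),\\
F(X,Z)&\leftarrow(1-\theta)\ B(X)\mid(\theta)\ F(X,Z')\wedge C_i(Z',Z)\qquad(i=0,1).
\end{aligned}$$

Write $v=v^\infty$, fix $x$, and let $b=v(B(x))$. Let $j(z)$ be the length of a shortest name of $z$, or $\infty$ if there is none. The function $z\mapsto b+(1-b)\theta^{j(z)}$ is a supersolution of the equations for $F(x,\cdot)$, so it bounds $v(F(x,z))$ from above. For named $z$, following a shortest name attains this bound.

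Hence $v(H(x))=0$ for unnamed $x$. For $x$ in an equivalence class $\mathcal K$,

$$v(H(x))=\lambda_{\mathcal K}+(1-\lambda_{\mathcal K})\,v(B(x)),\qquad \lambda_{\mathcal K}=\theta^{\,1+\min_{z\in\mathcal K}j(z)}.$$

The least value $\mu$ on $Q^*$ satisfies $\mu\ge\lambda+(1-\lambda)\mu$ for some $\lambda>0$. So $\mu=1$.

The remaining classes can be listed as $\mathcal K_1,\mathcal K_2,\dots$ in the order in which they are removed when computing $Q^*$. For each member of $\mathcal K_i$, either all its $E_0$-successors or all its $E_1$-successors are unnamed or lie in earlier classes. By induction, the value on $\mathcal K_i$ is at most $\lambda_{\mathcal K_1}+\dots+\lambda_{\mathcal K_i}$. Distinct classes share no name, so this sum is at most

$$\sum_{j\ge0}2^j\theta^{j+1}=\frac{\theta}{1-2\theta}.\qquad ∎$$

**Proof of Theorem 3(2)**

Suppose a program defines $Q^*$. Add a nullary predicate $Ans$ that holds when $Q^*$ is nonempty. Let $k$ bound the number of variables in a clause, put $n=k+1$, and let $m$ be large. We construct a database on which $Q^*$ is empty but $Ans$ is derived.

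*Step 1: the databases.* For $u\in\{0,1\}^m$, the *block* $u$ is a path that starts at its own root and spells $u0^n$. Let $u[i]$ be its node with name $u0^i$, for $1\le i\le n$. Join $u[1],\dots,u[n]$ in an $E_1$-cycle. In a union of distinct blocks, each $u[i]$ is equivalent only to itself.

Choose disjoint sets $U_1,\dots,U_n\subseteq\{0,1\}^m$ of size $M=\lfloor2^m/n\rfloor$. Blocks in $U_i$ have *type* $i$. An edge $E_0(u[i],u'[1])$ is *admissible* if $u'$ has type $i$. In all databases, objects are ordered by type, then by block, then by position in the block.

A *selection* is a tuple $\nu\in U_1\times\dots\times U_n$. The database $P_\nu$ consists of its $n$ blocks and all admissible edges between them. The nodes $u[i]$ form a closed set, so $Ans$ is derived on $P_\nu$.

Identify the domain of every $P_\nu$ with $\{1,\dots,n\}\times\{0,\dots,m+n\}$. Let $h$ be the number of ground invented atoms on this domain. It is polynomial in $m$ and bounds the number of steps of forward chaining.

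A *coloring* gives each block a *request* $a(u)\in\{1,\dots,n\}$ and a *rank* $r(u)\in\{0,\dots,h\}$. There are $L=n(h+1)$ colors. Given a coloring, let $D$ consist of all blocks of all types and all admissible edges, except

$$E_0\big(u[a(u)],\,u'[1]\big)\quad\text{when } r(u')\ge r(u).$$

Then $Q^*$ is empty on $D$. Otherwise, take a block $u$ of least rank that meets it. The whole $E_1$-cycle of $u$ lies in $Q^*$. But every $E_0$-successor of $u[a(u)]$ lies in a block of smaller rank, a contradiction.

Call a set of blocks of distinct types *consistent* if $r(u')<r(u)$ whenever $u,u'$ belong to it and $u'$ has type $a(u)$. On a consistent set, $D$ induces the same ordered database as any $P_\nu$ that contains these blocks.

*Step 2: interchangeable selections.* A *pattern* is a ground clause instance on the common domain, together with a time $1\le t\le h$. There are polynomially many patterns. A selection $\nu$ *realizes* a pattern if, in $P_\nu$, its input literals hold and its invented body atoms are derived within $t-1$ steps. The *core* of the pattern is the set of types that occur in its head.

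Put $s=m^2L^n$. A *fan* for a pattern and a selection $\nu$ consists of $s$ selections that realize the pattern, agree with $\nu$ on the core, and are pairwise distinct at every other type.

Start with all selections. Repeatedly delete a selection that realizes some pattern but has no fan for it among the remaining selections. Let $\mathcal X$ be the final set. We claim that $\mathcal X$ is nonempty.

Fix a pattern and the blocks on its core, and let $\mathcal Y$ be the set of selections with these blocks that were deleted because of this pattern. Then $\mathcal Y$ contains no fan, since all its members were still present when the first of them was deleted. Take a maximal subfamily of $\mathcal Y$ whose members are pairwise distinct at every type outside the core. It has fewer than $s$ members, and every selection in $\mathcal Y$ agrees with one of them at some such type.

Thus $\mathcal Y$ has density at most $sn/M$ among the selections with the given core blocks. The total fraction deleted is at most $\operatorname{poly}(m)/M<1$, which proves the claim.

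*Step 3: the coloring.* Fix one fan in $\mathcal X$ for each pattern and each choice of core blocks with which the pattern is realized in $\mathcal X$. There are at most $\operatorname{poly}(m)\,2^{km}$ such fans.

Color the blocks independently and uniformly. Fix a fan, and prescribe a color for each type outside its core. The members of the fan match this prescription independently, each with probability at least $L^{-n}$. All of them fail with probability at most $e^{-m^2}$.

By a union bound, there is a coloring under which every fixed fan matches every prescription. Use this coloring to define $D$.

*Step 4: transferring the derivation.* We prove the following by induction on $t\le h$.

> Let $\nu\in\mathcal X$, and let $A$ be derived on $P_\nu$ within $t$ steps. If the blocks occurring in $A$ are consistent and have rank at least $t$, then $A$ is derived on $D$.

Nothing is derived at $t=0$. For $t\ge1$, the selection $\nu$ realizes a pattern with head $A$ and time $t$. Its clause instance touches at most $k$ types, so it misses some type $i$. In the fixed fan, choose $\nu'\in\mathcal X$ whose blocks outside the core all have request $i$ and rank $t-1$.

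The blocks of $\nu'$ touched by the clause instance are consistent:

- core blocks are consistent among themselves, by assumption;
- every core block has larger rank than every other touched block;
- the other touched blocks request a type that is not touched.

So the input literals of the instance, including negated atoms and comparisons, hold in $D$. Its invented body atoms are derived on $P_{\nu'}$ within $t-1$ steps, and their blocks are consistent and have rank at least $t-1$. By induction they are derived on $D$. Since $\nu'$ agrees with $\nu$ on the core, the head is $A$. This completes the induction.

Apply the statement to any $\nu\in\mathcal X$, with $t=h$ and $A=Ans$, in which no block occurs. Then $Ans$ is derived on $D$, although $Q^*$ is empty there. ∎

## C Some Limitations

The characterizations concern the default operators of HRI: weighted sums for pooling, minimum for conjunction, and maximum for disjunction and quantification. They do not cover product conjunction or probabilistic disjunction. The realizations in HRI use several auxiliary predicates per proto-rule, whereas the experiments of Glanois et al. use one in each layer. Finally, the results describe which solutions of small loss exist. They do not determine which of them gradient descent finds.
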